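# A Short Proof of the Generalization Bound for Learning Kernels in Supervised Kernel PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the margin bound stated by Mohri, Rostamizadeh and Storcheus for classifiers that combine kernel PCA with a learned sum of base kernels. The base kernels are bounded, and the unlabeled sample that defines the projection is independent of the labeled one. Apart from the standard Rademacher margin bound, the proof uses Massart's lemma and a Chernoff estimate for a single real random variable. It needs no perturbation theory, no concentration of operators and no orthogonality of the base kernels. It yields the stated constants, and in fact a smaller bound, in which the top eigenvalue of the covariance operator replaces the eigengap.

## 1 Introduction

In this paper we revisit the guarantee of Mohri, Rostamizadeh and Storcheus [6] for supervised kernel principal component analysis (KPCA). Their learner chooses a nonnegative combination of $p$ base kernels, projects onto the top $r$ principal components of an unlabeled sample, and fits a linear classifier to $m$ labeled points. Their main result [6, Theorem 3] states that, with probability at least $1-\delta$, every hypothesis $h$ satisfies

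$$
R(h)\le \hat R_\rho(h)+\frac{2}{\rho m}\sqrt{\frac{\gamma_{\max}}{\gamma'_{\min}}\,2\Lambda\Big(\log 2p+\log\Big(2\sum_{k=1}^p r_k\Big)\Big)}\left(1+\frac{4M}{\delta_r}+\frac{4M}{\delta_r}\sqrt{\frac{\log\frac3\delta}{2}}\right)+3\sqrt{\frac{\log\frac6\delta}{2m}}. \tag{1}
$$

Here $M$ bounds the diagonal of the kernel and $\delta_r$ is half the $r$-th eigengap of its covariance operator. The remaining notation is recalled below.

The bound appears in [6] without proof. The closest written argument we know is in the same authors' longer paper [7] (see also [8]), which treats a variant with different constraints on the weights and a lower bound on $m$. That argument compares the projections defined by the two samples, using the eigenspace perturbation theorem of Zwald and Blanchard [10]. It transfers the spectral constraint between the samples by concentration of covariance operators, and splits the spectrum using a linear independence assumption on the kernels. It then bounds the main term by Massart's lemma [5] and the remainder by the learning kernels theorem of Cortes, Mohri and Rostamizadeh [3].

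Of these five ingredients, our proof of (1) keeps only Massart's lemma. We discard the projection at the outset, which gives an easy bound of order $\sqrt{M/m}$ up to a logarithm. The main observation is that the quantity $\Lambda\gamma_{\max}/\gamma'_{\min}$ in (1) dominates $\sum_i f(x_i)^2$ for every function $f$ of norm at most one. Testing this on a single function of nearly maximal second moment leaves two cases: either the easy bound already implies (1), or the sample is so small that (1) holds trivially.

The individual techniques are known. Applying Massart's lemma to the eigenvectors of the base kernel matrices is taken from [7, Section 3], where it is done for the top $r$ eigenvalues; we use the whole spectrum. Earlier, Bousquet and Herrmann [2] showed that varying the spectrum of a kernel matrix with fixed eigenvectors costs only a logarithmic factor. Our contribution is the two-case comparison, which removes the need to analyze the projection.

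## 2 Preliminaries

Let $K_1,\dots,K_p$ be bounded positive semidefinite kernels on $\mathbb X$ with separable reproducing spaces. For $\boldsymbol\mu\in\mathbb R_+^p$, the kernel $K_{\boldsymbol\mu}=\sum_k\mu_kK_k$ has reproducing space $\mathbb H_{\boldsymbol\mu}$ and feature map $\Phi_{\boldsymbol\mu}(x)=K_{\boldsymbol\mu}(\cdot,x)$. Its covariance operator is defined by $\langle f,C_{\boldsymbol\mu}g\rangle=\mathrm E[f(x)g(x)]$. The eigenvalues $\lambda_i(C_{\boldsymbol\mu})$ are listed in decreasing order, so that

$$\lambda_1(C_{\boldsymbol\mu})=\sup_{\|f\|\le1}\mathrm E[f(x)^2].$$

The labeled sample $S$ consists of $m$ i.i.d. pairs $(x_i,y_i)$ with $y_i\in\{-1,1\}$. The matrix $\mathbf K_k=[K_k(x_i,x_n)]_{i,n}$ has rank $r_k$, nonzero eigenvalues $\gamma_{k,j}$ and corresponding orthonormal eigenvectors $\mathbf v_{k,j}$. Put $\gamma_{\max}=\max_{k,j}\gamma_{k,j}$ and $N=\sum_kr_k$. The unlabeled sample $S'$ is independent of $S$, and we condition on it throughout. The nonzero eigenvalues of its kernel matrices are $\gamma'_{k,j}$, and the least of them is $\gamma'_{\min}$.

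For $\rho>0$ let $\phi_\rho(u)=\min(1,\max(0,1-u/\rho))$. The error and the margin loss are

$$R(h)=\Pr[yh(x)\le0],\qquad \hat R_\rho(h)=\frac1m\sum_i\phi_\rho(y_ih(x_i)).$$

The fraction of points with margin below $\rho$ is at least $\hat R_\rho(h)$, so our bounds also hold for that definition of the margin loss. We will use

$$1-|u|/\rho\le\phi_\rho(u)\le1. \tag{2}$$

If $N=0$, every hypothesis below vanishes on $S$, so $R(h)\le 1=\hat R_\rho(h)$. Such samples need no further attention.

The sample Rademacher complexity of a class $F$ is $\hat{\mathfrak R}_S(F)=\frac1m\mathrm E_{\boldsymbol\sigma}\sup_{h\in F}\sum_i\sigma_ih(x_i)$, with $\boldsymbol\sigma$ uniform on $\{-1,1\}^m$. We quote two textbook facts.

*Massart's lemma* ([5], [9, Theorem 3.7]). For any $N$ unit vectors $\mathbf v_n\in\mathbb R^m$, we have $\mathrm E_{\boldsymbol\sigma}\max_n|\mathbf v_n^\top\boldsymbol\sigma|\le\sqrt{2\log 2N}$.

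*The margin bound* ([4], [9, Theorem 3.3 and Lemma 5.7]). Let $F$ be fixed before $S$ is drawn, and suppose that all losses $\phi_\rho(yh(x))$, $h\in F$, lie in an interval of length $c$. Then with probability at least $1-\eta$, every $h\in F$ satisfies

$$R(h)\le\hat R_\rho(h)+\frac2\rho\hat{\mathfrak R}_S(F)+3c\sqrt{\frac{\log(2/\eta)}{2m}}. \tag{3}$$

This is usually stated with $c=1$. The general case follows by translating and rescaling the loss.

## 3 Learning scenario

In [6], a vector $\boldsymbol\mu\in\mathbb R_+^p$ is admissible if the $r$ largest products $\mu_k\gamma'_{k,j}$ sum to at most $\Lambda$, and $\mu_k=0$ for each kernel $k$ that contributes none of them. The set of admissible vectors is $\Delta_{\gamma',\Lambda}$. Let $P^r_{S'}$ be the orthogonal projection in $\mathbb H_{\boldsymbol\mu}$ onto the top $r$ eigenfunctions of the sample covariance operator of $S'$. The hypothesis set is

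$$H_\Lambda=\big\{x\mapsto\langle w,P^r_{S'}\Phi_{\boldsymbol\mu}(x)\rangle:\ \|w\|_{\mathbb H_{\boldsymbol\mu}}\le1,\ \boldsymbol\mu\in\Delta_{\gamma',\Lambda}\big\}.$$

For $\Delta\subseteq\mathbb R_+^p$, let $F(\Delta)$ be the union of the unit balls of the spaces $\mathbb H_{\boldsymbol\mu}$, $\boldsymbol\mu\in\Delta$. The next lemma is all that we need to know about $H_\Lambda$.

**Lemma 1. *Removing the projection.*** *Every admissible $\boldsymbol\mu$ satisfies $\|\boldsymbol\mu\|_1\le\Lambda/\gamma'_{\min}$, and the hypotheses it defines lie in the unit ball of $\mathbb H_{\boldsymbol\mu}$. In particular, $H_\Lambda\subseteq F(\Delta_{\gamma',\Lambda})$.*

*Proof.* Each $k$ with $\mu_k>0$ contributes at least $\mu_k\gamma'_{\min}$ to a sum that is at most $\Lambda$. By the reproducing property, the hypothesis defined by $w$ is the function $P^r_{S'}w$, whose norm is at most one. ∎

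The explicit formula in [6, Lemma 2] is not used here, but the functions it describes are also covered. They have the form $\sum_kh_k$, with $h_k$ in the reproducing space of $\mu_kK_k$ and $\sum_k\|h_k\|^2\le1$. Any such sum lies in the unit ball of $\mathbb H_{\boldsymbol\mu}$ [1, Section 6].

## 4 Generalization Bound

We prove a bound for the whole class $F(\Delta)$ and then check that it implies (1).

**Theorem 2. *Generalization bound.*** *Let $\Delta\subseteq\{\boldsymbol\mu\in\mathbb R_+^p:\|\boldsymbol\mu\|_1\le\Lambda/\gamma'_{\min}\}$ be fixed before $S$ is drawn. Suppose that $K_{\boldsymbol\mu}(x,x)\le M$ for all $\boldsymbol\mu\in\Delta$ and $x\in\mathbb X$, and that $\lambda=\sup_{\boldsymbol\mu\in\Delta}\lambda_1(C_{\boldsymbol\mu})>0$. Put*

$$B=\frac{\Lambda\gamma_{\max}}{\gamma'_{\min}},\qquad\kappa=\frac{2M}{\lambda}.$$

*Then for $\rho>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $h\in F(\Delta)$ satisfies*

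$$R(h)\le\hat R_\rho(h)+\frac{\sqrt{\kappa B}}{\rho m}\Big(4\sqrt{\log 2N}+3\sqrt{\log(3/\delta)}\Big). \tag{4}$$

*Proof.* Write $F=F(\Delta)$ and $\ell=\log(3/\delta)$. Let $h$ lie in the unit ball of $\mathbb H_{\boldsymbol\mu}$, with $\boldsymbol\mu\in\Delta$. The Cauchy–Schwarz inequality gives $|h(x)|\le\sqrt M$ and, for every $\mathbf a\in\mathbb R^m$,

$$\Big(\sum_ia_ih(x_i)\Big)^2\le\Big\|\sum_ia_i\Phi_{\boldsymbol\mu}(x_i)\Big\|^2=\sum_{k,j}\mu_k\gamma_{k,j}(\mathbf v_{k,j}^\top\mathbf a)^2. \tag{5}$$

*Step 1: the easy bound.* The coefficients $\mu_k\gamma_{k,j}$ in (5) sum to $\sum_iK_{\boldsymbol\mu}(x_i,x_i)\le mM$. Hence $\sum_i\sigma_ih(x_i)\le\sqrt{mM}\max_{k,j}|\mathbf v_{k,j}^\top\boldsymbol\sigma|$, and Massart's lemma gives $\hat{\mathfrak R}_S(F)\le\sqrt{2M\log(2N)/m}$. By (2), we may apply (3) with $c=\sqrt M/\rho$. So with probability at least $1-2\delta/3$, every $h\in F$ satisfies

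$$R(h)-\hat R_\rho(h)\le\frac1\rho\sqrt{\frac M{2m}}\Big(4\sqrt{\log2N}+3\sqrt\ell\Big). \tag{6}$$

*Step 2: one test function.* The right side of (5) is also at most $\|\boldsymbol\mu\|_1\gamma_{\max}\|\mathbf a\|^2\le B\|\mathbf a\|^2$. Taking $a_i=h(x_i)$ shows that

$$\sum_ih(x_i)^2\le B\qquad\text{for all }h\in F. \tag{7}$$

Before drawing $S$, choose $f\in F$ with $\mathrm E[f(x)^2]\ge\frac45\lambda$. The variables $Z_i=f(x_i)^2/M$ are independent, lie in $[0,1]$, and have mean at least $8/(5\kappa)$. By convexity, $e^{-z}\le1-\frac58z$ on $[0,1]$, so

$$\mathrm E\,e^{-\sum_iZ_i}\le(1-1/\kappa)^m\le e^{-m/\kappa}.$$

By Markov's inequality and (7), with probability at least $1-\delta/3$,

$$\frac m\kappa\le\sum_iZ_i+\ell\le\frac BM+\ell. \tag{8}$$

*Step 3: two cases.* With probability at least $1-\delta$, both (6) and (8) hold. If $B/M\ge\ell$, then (8) gives $M\le2\kappa B/m$, and substituting this into (6) gives (4). Otherwise (8) gives $m\le2\kappa\ell$. Then (2), (7) and the Cauchy–Schwarz inequality give

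$$R(h)-\hat R_\rho(h)\le1-\hat R_\rho(h)\le\frac1{\rho m}\sum_i|h(x_i)|\le\frac{\sqrt{mB}}{\rho m}\le\frac{\sqrt{\kappa B}}{\rho m}\sqrt{2\ell},$$

which again implies (4). ∎

In [6], the quantities $M=\sup_xK(x,x)$ and $\delta_r=\frac12(\lambda_r(C)-\lambda_{r+1}(C))$ are written as constants, although $K$ and $C$ depend on $\boldsymbol\mu$. The next statement covers both the reading in which they are constants of the class and the reading in which they vary with the hypothesis. When $\delta_r=0$, the right side of (1) is taken to be infinite.

**Corollary 3. *Theorem 3 of [6].*** *Let $\rho>0$ and $\delta\in(0,1)$. Adopt either of the following conventions:*

*(a) $M$ bounds the diagonals of all admissible kernels, and $\delta_r$ is that of any admissible kernel;*

*(b) $M$ and $\delta_r$ are those of the kernel $K_{\boldsymbol\mu}$ that defines $h$.*

*Then with probability at least $1-\delta$, every $h\in H_\Lambda$ satisfies (1), even with its last term deleted.*

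*Proof.* We need only consider $\delta_r>0$. Put $q=M/\delta_r$, $A=\log2p+\log2N\ge1$ and $\ell=\log(3/\delta)$. Since $2\delta_r\le\lambda_1(C)\le M$, we have $q\ge2$. The middle term of (1) is

$$\frac{2\sqrt{2BA}}{\rho m}\Big(1+4q+4q\sqrt{\ell/2}\Big)\ \ge\ \frac{q\sqrt B}{\rho m}\Big(11\sqrt A+8\sqrt\ell\Big). \tag{9}$$

(a) By Lemma 1, Theorem 2 with $\Delta=\Delta_{\gamma',\Lambda}$ covers $H_\Lambda$. Since $\lambda\ge2\delta_r$, we have $\sqrt\kappa\le\sqrt q\le q$. So the last term of (4) is at most the right side of (9).

(b) We add the usual union bound of structural risk minimization. For each integer $n\ge2$, let $\Delta_n$ be the set of admissible $\boldsymbol\mu$ whose ratio $q$ is at most $n$. On this set $2\sup_xK_{\boldsymbol\mu}(x,x)\le n\lambda_1(C_{\boldsymbol\mu})$. Taking suprema over $\boldsymbol\mu$ shows that Theorem 2 applies to each nonempty $\Delta_n$ with $\kappa\le n$. Apply it with failure probability $2^{-n}\delta$, so that all these bounds hold together with probability at least $1-\delta$. For a hypothesis with ratio $q$, use $n=\lceil q\rceil\le3q/2$. The factor multiplying $\sqrt B/(\rho m)$ in (4) is then at most

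$$\sqrt n\big(4\sqrt A+3\sqrt{\ell+n}\big)\le n\big(7\sqrt A+3\sqrt\ell\big)\le q\big(11\sqrt A+8\sqrt\ell\big),$$

and (9) finishes the proof. ∎

The proof also clarifies the rate in (1). Inequality (8) says that $\Lambda\gamma_{\max}/\gamma'_{\min}\ge m\lambda/2-M\log(3/\delta)$ with probability at least $1-\delta/3$. For a fixed hypothesis set this quantity therefore grows linearly in $m$, and the prefactor $1/m$ in (1) does not give a rate faster than $1/\sqrt m$.

## 5 Conclusion

We have proved the generalization bound of [6], with its stated constants, from the standard margin bound, Massart's lemma and one scalar tail estimate. The argument uses only two properties of the hypothesis set: the admissible weights are bounded in $\ell_1$, and a projection does not increase norms. It therefore applies to any choice of orthogonal projection, and to base kernels that are not orthogonal. A guarantee showing a statistical benefit of the KPCA step itself would have to be sharper than (1).
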